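# Distribution-free interpolation of smooth functions with data-driven neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Noiseless regression is the problem of recovering a function from its values at random points, with the error measured under the distribution of those points. For smoothness $s\le1$, the nearest neighbor rule solves it completely: the rule is minimax optimal over all distributions on $[0,1]^d$, needs no tuning, and is consistent for every integrable function. In this paper we construct a linear, polynomial-time rule that has these properties at every order of smoothness. It enlarges the neighborhood of each point until polynomials can be reproduced with bounded weights, and then balances the weights so that no observation is used heavily. We show that the distribution-free minimax risk over Hölder and Sobolev balls, for the $q$th power loss, is of order $n^{-\min(1,qs/d)}$, with no logarithmic factor even when $qs=d$. For arbitrary labels, the risk of the rule is within a constant factor of that of any smooth function, plus a remainder of this same order.

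## 1. Introduction

Consider $n$ points $x_1,\dots,x_n$ drawn independently from an unknown probability measure $\mu$ on $\Omega=[0,1]^d$, together with the values $y_i=f(x_i)$ of an unknown function $f$ of smoothness $s$. The task is to produce an estimate $\hat f$ with small loss
$$L_q(\hat f,f)=\int|\hat f-f|^q\,d\mu .$$
Nothing is assumed about $\mu$. It may have atoms, leave holes, or concentrate near algebraic surfaces.

For $s\le1$ the nearest neighbor rule has expected loss $O(n^{-\min(1,qs/d)})$, because the $d$th powers of the nearest neighbor distances have a bounded sum [1]. By Stone's lemma [2], each observation serves as a neighbor only boundedly often. The rule is therefore stable in $L^q(\mu)$, and it is consistent even if $f$ is not smooth at all.

Kohler and Krzyżak [3] raised the minimax problem for general $s$, with $q=1$. They proved lower bounds, and their upper bounds cover $s\le1$ and the univariate case. For $s>1$ and $d>1$, later work assumes a regular design. Bauer et al. [4] obtain the sup-norm rate $(\log n/n)^{s/d}$, and Krieg, Novak, and Sonnleitner [5, 6] obtain sharp $L^q$ rates on Sobolev balls for uniformly distributed points. Under an arbitrary design, local least squares fits need not even be consistent [7, Ch. 10]. The usual remedies trim the weights [2] or constrain the fitted polynomial [8], and so give up exact reproduction of polynomials.

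Entropy methods do apply to every $\mu$. A union bound over a sup-norm net [9] shows that an interpolant from the smoothness ball errs by more than $\varepsilon$ on a set of measure $O(\varepsilon^{-d/s}/n)$. We regard this observation as folklore; see [10, 11] for general scale-by-scale bounds. Integrating over $\varepsilon$ gives the correct order for $qs\ne d$, but only $\log n/n$ for $qs=d$. The argument also needs $f$ to lie in a known smoothness class. To our knowledge, two questions have remained open: what the minimax rate is for all $s,d,q$, and whether the nearest neighbor rule has a higher-order counterpart that attains it.

**Contributions:** We answer both questions. The minimax rate is $n^{-\min(1,qs/d)}$, and we also find its exact dependence on the confidence level. A single linear rule without tuning parameters attains it for all $s$ and all $q\ge1$, and this rule is stable in $L^q(\mu)$ for every $\mu$. The analysis extends the two facts about nearest neighbors recalled above to weights that reproduce polynomials. Lemma 1 is the counterpart of Stone's lemma, and Lemma 4 is the counterpart of the bound on nearest neighbor distances. Both hold for every finite point set.

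**Notation:** We write $[N]=\{1,\dots,N\}$ and $a\wedge b=\min(a,b)$. For finitely many vectors, $\operatorname{aconv}\{v_j\}$ is the set of sums $\sum_jc_jv_j$ with $\sum_j|c_j|\le1$. The dyadic cubes of generation $j\ge0$ partition $\Omega$ into $2^{jd}$ cubes, which are half-open except on the boundary of $\Omega$. The letters $Q$ and $R$ denote dyadic cubes. The side of $Q$ is $\ell(Q)$, its volume is $|Q|$, and its parent is $Q^+$, with $\Omega^+=\Omega$. The vector of all monomials of degree at most $m$ at $x$ is $\phi(x)\in\mathbb R^D$, where $D=\binom{m+d}{d}$. Constants $c,C>0$ may change from line to line and, unless stated otherwise, depend only on $d,m,s,p,q$.

## 2. The balanced interpolation algorithm

We say that a finite family of points $(z_j)$ *represents* $x$ if
$$\phi(x)\in 2D\operatorname{aconv}\{\phi(z_j)\}. \tag{1}$$
Equivalently, there are weights with $\sum_j|c_j|\le2D$ such that $P(x)=\sum_jc_jP(z_j)$ for all polynomials $P$ of degree at most $m$. Adding points preserves this property, and the empty family represents nothing.

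**Balanced interpolation algorithm.** *The input consists of the data $(x_i,y_i)$, $i\in[n]$, a query $x\in\Omega$, and a degree $m\ge0$, by default $m=d-1$. Put $N=n+1$ and $x_N=x$.*

**Step 1:** *For each $i\in[N]$, find the smallest dyadic cube containing $x_i$ whose other points represent $x_i$. Let $T_i\ni i$ be the set of indices of the points in this cube. If $x_i$ occurs more than once, let $T_i$ instead be the set of indices of all its copies. If the other points of $\Omega$ do not represent $x_i$, call $i$ unresolved.*

**Step 2:** *Consider the matrices $W\in\mathbb R^{N\times N}$ whose $i$th row is zero if $i$ is unresolved, and otherwise is supported on $T_i\setminus\{i\}$ and satisfies $\sum_jW_{ij}\phi(x_j)=\phi(x_i)$. Among them, minimize the largest $\ell_1$-norm of a row or column. Choose the minimizer of least Frobenius norm.*

**Step 3:** *Output $\hat f(x)=\sum_{j\le n}W_{Nj}\,y_j$.*

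The matrix $W$ is unique and does not depend on the labels. Permuting the $N$ points permutes its rows and columns accordingly. Dyadic cubes cut out at most $2N$ different index sets, so the algorithm solves polynomially many linear programs and one convex quadratic program. For fixed $d$ and $m$, it runs in polynomial time.

Stopping at the first neighborhood whose span contains the point is the selection rule used for subspace clustering in [12], and a convex hull version is used for local linear regression in [13]. In (1) the span test is applied to monomial vectors, with a bound on the coefficients. This bound makes the error comparable to that of the best local polynomial approximation. Step 2 prevents a few observations from influencing many predictions. Treating the query like one more sample point, and then balancing over all points, is also the principle of the one-inclusion strategy [14].

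## 3. Performance guarantees

For $1\le p<\infty$, let $W^{s,p}$ be the Sobolev space on $\Omega$, with the Slobodeckij seminorm if $s$ is not an integer. Let $W^{s,\infty}$ be the Hölder space: the derivatives up to order $k=\lceil s\rceil-1$ are bounded, and those of order $k$ are Hölder continuous with exponent $s-k$. We denote the norm by $\|\cdot\|_{s,p}$ and the unit ball by $\mathcal B$. Throughout, $s>d/p$, and we use continuous representatives. All proofs for this section are in Section 4.

Our main result makes no assumption on the labels.

**Theorem 1.** *Let $s\le m+1$ and $q\ge1$. Let $(x,y),(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d. from any distribution on $\Omega\times\mathbb R$. For every $g\in W^{s,p}$, balanced interpolation satisfies*
$$\mathbb E|\hat f(x)-y|^q\le C\Big(\mathbb E|g(x)-y|^q+\|g\|_{s,p}^q\,n^{-(1\wedge qs/d)}\Big).$$

If $y=f(x)$ with $f\in\mathcal B$, the risk is $O(n^{-(1\wedge qs/d)})$. If $f$ is merely in $L^q(\mu)$, the risk still tends to zero, since smooth functions are dense in $L^q(\mu)$. With noisy labels, a factor greater than one on the first term is unavoidable. For $q=2$ and factor one, no estimator has a remainder of smaller order than $n^{-2s/(2s+d)}$ [7, Ch. 3].

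The default degree $m=d-1$ covers all $s$ at once when $q\ge1$. Indeed, for $s>d$ the space $W^{s,p}$ embeds in $W^{d,p'}$ for some $p'>1$, and the rate for $s=d$ is already $1/n$. Our constants grow quickly with $d$ and $m$, and we claim optimality only in the sample size and the confidence level.

For exact labels, the bound holds with high probability and for all functions simultaneously.

**Theorem 2.** *Let $s\le m+1$, $q>0$, and $0<\delta\le1/4$. For every $\mu$, with probability at least $1-\delta$ over $x_1,\dots,x_n$, balanced interpolation with $y_i=f(x_i)$ satisfies*
$$\sup_{f\in\mathcal B}L_q(\hat f,f)\le C\Big(n^{-qs/d}+\frac{\log(1/\delta)}n\Big). \tag{2}$$

Theorem 2 also controls other methods. If $g\in W^{s,p}$ agrees with $f$ on the sample, the algorithm returns zero on the values of $f-g$. Hence $L_q(g,f)$ is at most $\|f-g\|_{s,p}^q$ times the right-hand side of (2). In particular, (2) holds for minimum-norm interpolation with a Matérn kernel whose native space is $W^{s,2}$.

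The bound cannot be improved.

**Theorem 3.** *Let $q>0$, $n\ge2$, and $e^{-n}\le\delta\le1/4$. For every estimator $\tilde f$, even one that is told $\mu$, there are $\mu$ and $f\in\mathcal B$ such that, with probability at least $\delta$,*
$$L_q(\tilde f,f)\ge c\Big(n^{-qs/d}+\frac{\log(1/\delta)}n\Big).$$

Taking $\delta=1/4$ here and integrating the tail bound (2), we obtain
$$\inf_{\tilde f}\ \sup_\mu\ \sup_{f\in\mathcal B}\ \mathbb E\,L_q(\tilde f,f)\asymp n^{-(1\wedge qs/d)} .$$

Finally, the algorithm adapts to designs of lower dimension. Let $\mathcal M(d_0,A)$ consist of the probability measures that give positive mass to at most $A2^{jd_0}$ cubes of generation $j$, for every $j$.

**Theorem 4.** *Let $p=\infty$, $s\le m+1$, $q>0$, and $0<d_0<d$. Let $A$ be sufficiently large in terms of $d$ and $d_0$. Up to constants that may also depend on $d_0$ and $A$, the minimax expected loss over $\mathcal M(d_0,A)$ and $\mathcal B$ is*
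$$\frac1n\sum_{i=1}^n i^{-qs/d_0},$$
*and balanced interpolation attains it.*

At $qs=d_0$ this is of order $\log n/n$. Thus the logarithm produced by the entropy argument is necessary for every $d_0<d$, and it disappears at $d_0=d$.

## 4. Proofs

We first show that the matrix in Step 2 has bounded row and column norms. We then bound the measure of the set of queries that a given cube fails to represent. Combining this with local polynomial approximation gives the upper bounds. The lower bounds come last.

### 4.1. Balancing the weights

**Lemma 1.** *For every $x_1,\dots,x_N\in\Omega$, all rows and columns of $W$ have $\ell_1$-norm at most $\Gamma=(2D+2)\Lambda$, where $\Lambda=e\,2^{D+1}D^2$.*

*Proof.* It suffices to exhibit one matrix with these bounds that satisfies the constraints of Step 2. Put $v_j=\phi(x_j)\neq0$, and let $I$ be the set of indices that are not unresolved. Any two of the sets $T_i$, $i\in I$, are nested or disjoint, and $v_i\in2D\operatorname{aconv}\{v_j:j\in T_i\setminus\{i\}\}$.

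Fix $\theta\in(0,1]^N$ and put $u_j=\theta_jv_j$. Call $i\in I$ *bad* if
$$\theta_i=1\quad\text{and}\quad v_i\notin\Lambda\operatorname{aconv}\{u_j:j\in T_i\setminus\{i\}\}.$$
In (a)–(c) we prove that
$$\#\{\text{bad indices}\}\le(2D+1)\sum_j\log(1/\theta_j), \tag{3}$$
and in (d) we deduce the lemma by duality.

*(a) A potential.* For $A\subseteq[N]$, let $v_A$ and $u_A$ be the exterior products, in increasing order, of the vectors indexed by $A$. Put $v_\emptyset=u_\emptyset=1$. The norm $\|v_A\|$ is the volume of the parallelepiped spanned by these vectors.

For $J\subseteq[N]$, let $\Psi(J)$ be the least $t$ such that
$$v_A\in t\operatorname{aconv}\{u_B:B\subseteq J,\ |B|=|A|\}\quad\text{for all }A\subseteq J.$$
Taking $A=\emptyset$ shows that $\Psi\ge1$, and clearly $\Psi(\{j\})=1/\theta_j$. Multiplying two expansions gives
$$\Psi(J\cup J')\le\Psi(J)\Psi(J')\quad\text{for disjoint }J,J'. \tag{4}$$

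Let $r\le D$ be the rank of $(v_j)_{j\in J}$. Let $V(J)$ and $U(J)$ be the maxima of $\|v_A\|$ and of $\|u_A\|$ over the $r$-element subsets $A$ of $J$. Then
$$\frac{V(J)}{U(J)}\le\Psi(J)\le2^D\,\frac{V(J)}{U(J)}. \tag{5}$$
The first inequality is the triangle inequality. For the second, let $H$ attain $U(J)$, so that $(u_j)_{j\in H}$ is a basis of the span. For $A\subseteq J$ with $v_A\ne0$, expand $v_A=\sum_Bc_Bu_B$ over the sets $B\subseteq H$ with $|B|=|A|$. Taking the exterior product with $u_{H\setminus B}$ and using $\theta_j\le1$ gives
$$|c_B|\,U(J)=\|v_A\wedge u_{H\setminus B}\|\le\|v_A\wedge v_{H\setminus B}\|\le V(J).$$
There are at most $2^D$ sets $B$, which proves (5).

*(b) Adding a bad index lowers the potential.* Suppose that $i\notin J$, $\theta_i=1$, and
$$v_i\in2D\operatorname{aconv}\{v_j:j\in J\},\qquad v_i\notin\Lambda\operatorname{aconv}\{u_j:j\in J\}.$$
Adding $i$ to $J$ does not change the rank, and multilinearity gives $V(J\cup\{i\})\le2D\,V(J)$. Some coordinate of $u_i=v_i$ in the basis $(u_j)_{j\in H}$ exceeds $\Lambda/D$ in absolute value. Exchanging that basis vector for $u_i$ gives $U(J\cup\{i\})\ge(\Lambda/D)\,U(J)$. By (5),
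$$\Psi(J\cup\{i\})\le\frac{2^{D+1}D^2}{\Lambda}\,\Psi(J)=\Psi(J)/e. \tag{6}$$

*(c) Counting bad indices.* For each bad $i$, choose an expansion of $v_i$ in the vectors $v_j$, $j\in T_i\setminus\{i\}$, with $\ell_1$-norm at most $2D$ and at most $D$ nonzero coefficients. A basic solution of the $\ell_1$-minimization problem has these properties. Join two bad indices if one appears in the expansion of the other. This graph has average degree at most $2D$. By Turán's theorem, it has an independent set $E$ containing at least a fraction $1/(2D+1)$ of the bad indices.

Start with the partition of $[N]\setminus E$ into singletons. The product of $\Psi$ over its parts is $\prod_j\theta_j^{-1}$. Process the indices $i\in E$ in order of nondecreasing $|T_i|$. At each step, merge all parts contained in $T_i$ into one set $J$, and then add $i$ to it.

Every current part is a singleton or a subset of an earlier $T_{i'}$. It is therefore contained in $T_i$ or disjoint from it, and so
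$$T_i\setminus E\subseteq J\subseteq T_i\setminus\{i\}.$$
Since $E$ is independent, $J$ contains the support of the chosen expansion of $v_i$. Since $i$ is bad, (b) applies. By (4) and (6), each step divides the product by at least $e$. The product never falls below one, so $|E|\le\sum_j\log(1/\theta_j)$. This proves (3).

*(d) Duality.* Fix $\pi\in(0,\infty)^N$ with $\sum_j\pi_j=1$. For $\lambda>0$ put $\theta_j(\lambda)=\min(1,\lambda/\pi_j)$. For $i\in I$, let $\lambda_i$ be the least $\lambda\ge\pi_i$ such that
$$v_i\in\Lambda\operatorname{aconv}\{\theta_j(\lambda)v_j:j\in T_i\setminus\{i\}\}.$$
This condition is closed in $\lambda$ and holds for $\lambda\ge1$, so $\lambda_i$ exists. If $\lambda_i>\lambda$, then either $\pi_i>\lambda$ or $i$ is bad for $\theta(\lambda)$. Integrating (3) over $\lambda$ gives
$$\sum_{i\in I}\lambda_i\le\sum_i\pi_i+(2D+1)\sum_j\int_0^{\pi_j}\log\frac{\pi_j}\lambda\,d\lambda=2D+2 .$$
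Write $v_i=\sum_jc_{ij}\theta_j(\lambda_i)v_j$ with $\sum_j|c_{ij}|\le\Lambda$, and put $w_{ij}=c_{ij}\theta_j(\lambda_i)$. Set all other entries to zero. The rows of $w$ have $\ell_1$-norm at most $\Lambda$. Since $\pi_j\theta_j(\lambda_i)\le\lambda_i$,
$$\sum_j\pi_j\sum_i|w_{ij}|\le\Lambda\sum_{i\in I}\lambda_i\le\Gamma. \tag{7}$$

The matrices that satisfy the constraints of Step 2 and have row norms at most $\Lambda$ form a compact convex set. The left-hand side of (7) is convex in $w$ and linear in $\pi$. By continuity, its minimum over this set is at most $\Gamma$ for every probability vector $\pi$. The minimax theorem yields a single $w$ in the set that satisfies (7) for all $\pi$. Its columns have norm at most $\Gamma$. ∎

### 4.2. Where representation fails

The next two lemmas are standard. The first is the maximum-volume argument behind barycentric spanners [15], and the second is the norming set argument [16, Ch. 3].

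**Lemma 2.** *Every finite family of points has a subfamily of at most $D$ points that represents all its members.*

*Proof.* Among the vectors $\phi(z_j)$, choose a basis of their span with maximal volume. By Cramer's rule, every $\phi(z_j)$ has coordinates in $[-1,1]$ in this basis. ∎

Let $b$ be the least positive integer with $2^b\ge4m^2d$.

**Lemma 3.** *A finite family in $Q$ that meets every dyadic subcube of side $2^{-b}\ell(Q)$ represents every $x\in Q$.*

*Proof.* Let $P$ have degree at most $m$, and put $M=\sup_Q|P|$. By Markov's inequality for polynomials, each partial derivative of $P$ is bounded on $Q$ by $2m^2M/\ell(Q)$. Thus $P$ oscillates by at most $M/2$ on each subcube, and $|P(x)|\le M\le2\max_j|P(z_j)|$. By the Hahn–Banach theorem, the functional $(P(z_j))_j\mapsto P(x)$ is given by weights of $\ell_1$-norm at most $2$. ∎

For points $z_1,\dots,z_N\in\Omega$, let $N_Q$ count the indices $i$ such that $z_i\in Q$ and the other points in $Q$ do not represent $z_i$. Lemma 2 gives $N_Q\le D$, which bounds $\sum N_Q|Q|$ over one generation. The next lemma bounds the sum over all generations at once. Charging cubes to nearby holes is a familiar device for proving Carleson packing conditions [17].

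**Lemma 4.** *For all $z_1,\dots,z_N\in\Omega$ and every $R$,*
$$\sum_{Q\subseteq R}N_Q|Q|\le C_0|R|,\qquad C_0=D\,2^{(b+1)d+1}.$$

*Proof.* Call a dyadic cube empty if it contains none of the points. Suppose that $i$ is counted by $N_Q$. By Lemma 3, some subcube of $Q$ of side $2^{-b}\ell(Q)$ contains no $z_j$ with $j\ne i$. One of its children also misses $z_i$ and is therefore empty. Let $H$ be the largest empty dyadic cube containing this child. Since $Q$ is not empty, it is one of the first $b+1$ strict ancestors of $H$.

Maximal empty cubes are pairwise disjoint. Summing over those contained in $R$,
$$\sum_{Q\subseteq R}N_Q|Q|\le D\sum_{H\subseteq R}|H|\sum_{j=1}^{b+1}2^{jd}\le C_0|R|.\qquad∎$$

Now let $S=(x_1,\dots,x_n)$ be the random sample, and define
$$F_Q(S)=\{x\in Q:\text{the points of }S\text{ in }Q\text{ do not represent }x\},\qquad h_S(z)=\sum_{Q\ni z}\mu(F_Q(S)).$$
Both can only decrease when points are added to $S$. We abbreviate $F_Q=F_Q(S)$. Norms of $h_S$ are taken with respect to Lebesgue measure on $\Omega$.

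**Lemma 5.** *For every integer $r\ge1$, we have $\mathbb E\|h_S\|_r\le C_0r^2/n$.*

*Proof.* Take $r$ disjoint blocks of the sample, each of size $n'=\lfloor n/r\rfloor\ge0$. Let $a_Q=\mathbb E\mu(F_Q(S'))$ for one such block $S'$. By exchangeability, $a_Q=\mathbb EN_Q/(n'+1)$, where $N_Q$ is computed from $n'+1$ independent points with law $\mu$. Lemma 4 gives
$$\sum_{Q\subseteq R}a_Q|Q|\le\frac{C_0r}n|R|\quad\text{for every }R. \tag{8}$$
The function $h_S$ is at most the corresponding function of each block, and the blocks are independent. Hence $\mathbb E\,h_S(z)^r\le(\sum_{Q\ni z}a_Q)^r$. The cubes containing $z$ are nested, so
$$\mathbb E\int_\Omega h_S^r\le r!\sum_{Q_1\supseteq\dots\supseteq Q_r}a_{Q_1}\cdots a_{Q_r}|Q_r|\le r!\Big(\frac{C_0r}n\Big)^r,$$
where we applied (8) to $Q_r,\dots,Q_1$ in turn. Jensen's inequality completes the proof. ∎

A *tree* is a finite set of dyadic cubes that contains the parent of each of its members. The following proof uses the block argument developed for sample compression in [18].

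**Lemma 6.** *With probability at least $1-\delta$, every tree $\mathcal T$ satisfies*
$$\mu\Big(\bigcup_{Q\in\mathcal T}F_Q\Big)\le C\,\frac{|\mathcal T|+\log(1/\delta)}n .$$

*Proof.* Fix a nonempty tree, and put $K=D|\mathcal T|$ and $F(S)=\bigcup_{Q\in\mathcal T}F_Q(S)$. We claim that, for $\eta>0$,
$$\mathrm P[\mu(F(S))>\eta]\le4^Ke^{-\eta n/4}. \tag{9}$$
This is trivial if $\eta\ge1$ or $n<2K$. Otherwise, split $[n]$ into $2K$ fixed blocks, each of size at least $n/(4K)$. Applying Lemma 2 in every cube of $\mathcal T$ selects at most $K$ sample points. They lie in a union $S'$ of $K$ blocks. Then no sample point belongs to $F(S')$, and $F(S)\subseteq F(S')$.

For a fixed choice of $K$ blocks, at least $n/4$ sample points are independent of $S'$. The probability that $\mu(F(S'))>\eta$ and that all these points avoid $F(S')$ is at most $e^{-\eta n/4}$. There are at most $4^K$ choices, which proves (9).

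A tree is determined by listing, in breadth-first order, which children of each member belong to it. So there are at most $2^{2^dt}$ trees of size $t$. Apply (9) to each of them with $\eta=4(C_1t+\log(1/\delta))/n$, where $e^{C_1}=2\cdot4^D2^{2^d}$. The failure probabilities sum to at most $\delta\sum_{t\ge1}2^{-t}=\delta$. ∎

### 4.3. Upper bounds

Let $\omega(f,Q)$ be the error of the best uniform approximation of $f$ on $Q$ by polynomials of degree at most $m$. For $d/p<s\le m+1$ and $p<\infty$, the Sobolev embedding theorem and the Bramble–Hilbert lemma [9, 19] give
$$\|f\|_\infty\le C\|f\|_{s,p},\qquad\omega(f,Q)\le C\ell(Q)^{s-d/p}|f|_{W^{s,p}(Q)},$$
where $|\cdot|_{W^{s,p}(Q)}$ is the seminorm of order $s$. For integer $s$, put $G=1+\sum_{|\alpha|=s}|\partial^\alpha f|^p$. Otherwise, put
$$G(z)=1+\sum_{|\alpha|=\lfloor s\rfloor}\int_\Omega\frac{|\partial^\alpha f(z)-\partial^\alpha f(z')|^p}{\|z-z'\|^{d+(s-\lfloor s\rfloor)p}}\,dz'.$$
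For $f\in\mathcal B$ we have $G\ge1$, $\int_\Omega G\le2$, and $|f|_{W^{s,p}(Q)}^p\le\int_QG$.

Define $e_\Omega=(1+\Gamma)\|f\|_\infty$, and $e_Q=(1+\Gamma)\,\omega(f,Q^+)$ for $Q\ne\Omega$. Then $e_Q\le e_{Q^+}\le C$, and
$$e_Q\le C\ell(Q)^s\Big(\frac1{|Q^+|}\int_{Q^+}G\Big)^{1/p}. \tag{10}$$
For the Hölder ball, Taylor's theorem gives (10) with $G=1$ and any finite exponent. In that case we read $p$ as $2d/s$ in this subsection.

*Proof of Theorem 2.* Let $f\in\mathcal B$. If $x$ is a sample point, then $\hat f(x)=f(x)$, because the weights are supported on copies of $x$ and sum to one. Otherwise $x\in F_Q$ for all sufficiently small cubes $Q\ni x$. We claim that
$$|\hat f(x)-f(x)|\le e_Q\quad\text{for the largest }Q\text{ with }x\in F_Q. \tag{11}$$
If $Q=\Omega$, the query is unresolved and $\hat f(x)=0$. If $Q\ne\Omega$, Step 1 selects $Q^+$. For every polynomial $P$ of degree at most $m$,
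$$\hat f(x)-f(x)=\sum_jW_{Nj}(f-P)(x_j)-(f-P)(x),$$
and Lemma 1 gives (11).

*The case $qs\ne d$.* By (10), the sum of $e_Q^p$ over generation $j$ is at most $C2^{-j(sp-d)}$. The number of cubes with $e_Q>\varepsilon$ is therefore at most
$$\sum_{j\ge0}\min\big(2^{jd},\,C2^{-j(sp-d)}\varepsilon^{-p}\big)\le C\varepsilon^{-d/s},$$
as one sees by splitting the sum at $2^{-js}=\varepsilon$ (compare [9]). These cubes form a tree. By (11), their sets $F_Q$ cover $\{|\hat f-f|>\varepsilon\}$. Put $\kappa=d/s$. On the event of Lemma 6, which does not depend on $f$, integration over $\varepsilon$ gives
$$L_q(\hat f,f)\le C\int_0^C\varepsilon^{q-1}\Big(1\wedge\frac{\varepsilon^{-\kappa}}n\Big)d\varepsilon+C\,\frac{\log(1/\delta)}n. \tag{12}$$
The integral is $O(n^{-q/\kappa})$ for $q<\kappa$ and $O(1/n)$ for $q>\kappa$. Since $\log(1/\delta)>1$, this proves (2).

*The case $qs=d$.* Let $G^*$ be the dyadic maximal function of $G$, and put $a=q/p<1$. Since $\ell(Q)^{qs}=|Q|$, inequality (10) gives $e_Q^q\le C\int_Q(G^*)^a$. By (11),
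$$L_q(\hat f,f)\le\sum_Qe_Q^q\,\mu(F_Q)\le C\int_\Omega h_S\,(G^*)^a .$$
Choose an integer $r\ge2$ with $ar/(r-1)<1$. The weak-type inequality $|\{G^*>t\}|\le2/t$ shows that $\int_\Omega(G^*)^{ar/(r-1)}\le C$. Hölder's inequality now yields
$$\sup_{f\in\mathcal B}L_q(\hat f,f)\le C\|h_S\|_r .$$

Let $k=\lceil\log(1/\delta)\rceil$. If $k>n$, then (2) holds because the errors are bounded. Otherwise, take $k$ disjoint blocks of size $\lfloor n/k\rfloor\ge n/(2k)$. By Lemma 5 and Markov's inequality, each block $S'$ satisfies $\|h_{S'}\|_r\le Ck/n$ with probability at least $1-1/e$. At least one block does so with probability at least $1-\delta$. Since $h_S\le h_{S'}$, this proves (2). ∎

*Proof of Theorem 1.* Put $(x_N,y_N)=(x,y)$ and $\xi_j=y_j-g(x_j)$. Let $\hat g$ be the output of the algorithm for the labels $g(x_j)$. Then
$$\hat f(x)-y=\big(\hat g(x)-g(x)\big)+(W\xi)_N-\xi_N .$$
Integrating the tail bound of Theorem 2 gives $\mathbb E|\hat g(x)-g(x)|^q\le C\|g\|_{s,p}^q\,n^{-(1\wedge qs/d)}$. By Hölder's inequality and Lemma 1,
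$$\sum_i|(W\xi)_i|^q\le\Gamma^{q-1}\sum_{i,j}|W_{ij}||\xi_j|^q\le\Gamma^q\sum_j|\xi_j|^q .$$
The $N$ pairs are exchangeable and $W$ is permutation equivariant, so all coordinates of $W\xi$ have the same law. Thus $\mathbb E|(W\xi)_N|^q\le\Gamma^q\,\mathbb E|g(x)-y|^q$. The triangle inequality in $L^q$ completes the proof. ∎

### 4.4. Lower bounds and designs of lower dimension

We use the standard construction with random signs. Fix a smooth function $\psi$ with compact support in $(-1/2,1/2)^d$ and $\psi(0)=1$. Given finitely many disjoint dyadic cubes with centers $z_i$ and sides $\ell_i$, and signs $\sigma_i=\pm1$, put
$$f_\sigma(x)=c_0\sum_i\sigma_i\,\ell_i^s\,\psi\big((x-z_i)/\ell_i\big).$$
For small $c_0$, all $f_\sigma$ belong to $\mathcal B$ in each of the following two cases.

- If $p=\infty$, this holds because the summands have bounded Hölder norms and disjoint supports.
- If all sides equal $\ell$, the derivatives of order at most $s$ are bounded. For noninteger $s$, those of order $\lfloor s\rfloor$ change by at most $Cc_0\ell^{s-\lfloor s\rfloor}(1\wedge t/\ell)$ over a distance $t$. This bounds the Slobodeckij integral independently of $\ell$.

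Let $\mu$ be supported on the centers and the origin, where every $f_\sigma$ vanishes. Choose $\sigma$ uniformly at random, and put
$$Z=\sum_{i:\,z_i\text{ not sampled}}\mu(\{z_i\})\,(c_0\ell_i^s)^q .$$
Given the data, the signs at the unsampled centers are independent and uniform. Any estimator errs by at least $c_0\ell_i^s$ at $z_i$ if its value there has the wrong sign, where we count zero as positive. By symmetry,
$$\mathrm P\big[L_q(\tilde f,f_\sigma)\ge Z/2\ \big|\ \text{data}\big]\ge1/2. \tag{13}$$
A lower bound that holds on average over $\sigma$ also holds for some fixed $\sigma$.

*Proof of Theorem 3.* First take all cubes of the first generation that has at least $2n$ members, and let $\mu$ be uniform on their centers. Then $Z\ge cn^{-qs/d}$ always. By (13), the loss is at least $cn^{-qs/d}$ with probability at least $1/2$.

Next take the single cube $\Omega$. Give its center mass $\rho=\log(1/(2\delta))/(2n)\le1/2$, and put the rest at the origin. The center is not sampled with probability $(1-\rho)^n\ge e^{-2\rho n}=2\delta$. Moreover, $\rho\ge\log(1/\delta)/(4n)$. By (13), the loss is at least $c\log(1/\delta)/n$ with probability at least $\delta$.

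The construction with the larger bound proves the theorem. ∎

*Proof of Theorem 4.* For the Hölder ball, $e_Q\le C\ell(Q)^s$. The cubes with $e_Q>\varepsilon$ and $\mu(Q)>0$ therefore form a tree with at most $C\varepsilon^{-d_0/s}$ members. Hence (12) holds with $\kappa=d_0/s$. Its integral has order $n^{-q/\kappa}$, $\log(en)/n$, or $1/n$ according as $q<\kappa$, $q=\kappa$, or $q>\kappa$. The same is true of $n^{-1}\sum_{i\le n}i^{-q/\kappa}$, so integrating the tail proves the upper bound.

For the lower bound, identify the cubes of generation $j$ with the intervals $[k2^{-jd},(k+1)2^{-jd})$ in $[0,1)$, in a way that preserves inclusion. Since $d_0<d$, we can choose $j_0$ with $\sum_{j\ge j_0}\lceil2^{jd_0}\rceil2^{-jd}\le1$. Going from left to right, select $\lceil2^{jd_0}\rceil$ consecutive intervals of generation $j$, for $j=j_0,j_0+1,\dots$ This gives a sequence of disjoint cubes with sides $\ell_i\ge c\,i^{-1/d_0}$.

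There are at most $C2^{jd_0}$ selected cubes of generation at most $j$. The later ones fill an interval of length at most $C2^{-j(d-d_0)}$, and so meet at most $C2^{jd_0}$ cubes of generation $j$. Thus, for $A$ large enough, every probability measure on the centers and the origin belongs to $\mathcal M(d_0,A)$.

Give mass $1/(2n)$ to each of the first $n$ centers and mass $1/2$ to the origin. Each center is unsampled with probability at least $1/2$. Hence $\mathbb EZ\ge cn^{-1}\sum_{i\le n}i^{-qs/d_0}$, and by (13) the expected loss is at least $\mathbb EZ/4$. ∎

## 5. Comparison with a fixed number of neighbors

One neighbor suffices for $s\le1$. For $s>1$, small neighborhoods of a fixed size cannot attain the minimax rate in general, however they are used.

**Proposition 1.** *Let $n\ge2$ and $1\le k\le n$. Suppose that $\tilde f(x)$ depends only on $x$ and on its $k$ nearest sample points and their labels. Then*
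$$\sup_\mu\sup_{f\in\mathcal B}\mathbb E\,L_q(\tilde f,f)\ge\frac ck\Big(\frac kn\Big)^{q/d}.$$

*Proof.* For $k>n/16$ this follows from Theorem 3. Otherwise put $M=\lfloor(n/(16k))^{1/d}\rfloor$, and divide $\Omega$ into $M^d$ equal cubes with centers $z_i$. Obtain $z_i'$ by adding $1/(4M)$ to the first coordinate of $z_i$. Give each $z_i'$ mass $1/(2n)$, and divide the remaining mass equally among the $z_i$.

The point $z_i'$ is unsampled with probability at least $1/2$. Given this, the number of copies of $z_i$ is binomial with mean at least $8k$. By Chebyshev's inequality, it is at least $k$ with probability at least $1/2$. In that event, all $k$ neighbors of $z_i'$ equal $z_i$.

Let $f(x)=c_0(\alpha+\sigma x^{(1)})$, where $x^{(1)}$ is the first coordinate, $\alpha$ is uniform on $[-2,2]$, and $\sigma$ is an independent random sign. For small $c_0$ we have $f\in\mathcal B$. The event $|f(z_i)|\le c_0$ has probability $1/2$, and on it $\sigma$ is uniform given $f(z_i)$. Since $f(z_i')=f(z_i)+c_0\sigma/(4M)$, the error at $z_i'$ is at least $c_0/(4M)$ with probability at least $1/16$. Summing over $i$ gives an expected loss of at least $cM^{d-q}/n$, as claimed. ∎

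For $q=1$ and $1<s\le d$, a bounded number of neighbors thus gives no improvement over the Lipschitz rate $n^{-1/d}$. Reaching the minimax rate $n^{-s/d}$ requires $k\ge c\,n^{(s-1)/(d-1)}$, which is a constant fraction of the sample when $s=d$. Balanced interpolation enlarges a neighborhood only at the points where (1) fails.
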